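# A short proof of Doob's consistency theorem for random densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the consistency theorem of Lijoi, Prünster and Walker. The prior is any Hellinger–Borel probability on the densities with respect to a σ-finite measure on a Polish space, and consistency holds almost surely under the joint law of density and data. Two second-moment identities show that the unknown density equals the conditional density of the first observation given all the others. Lévy's martingale theorem, applied once, is the only limit theorem in the proof.

*Keywords:* conditional density; consistency; Hellinger distance; shift invariance

## 1. Introduction

Doob (1949) showed that the posterior distribution concentrates at a parameter drawn from the prior, provided that the parameter can be recovered measurably from the infinite sequence of observations. Lijoi *et al.* (2004, Theorem 1) obtained this conclusion for random densities without assuming that such a recovery is possible. The purpose of this note is to give a simpler proof of their theorem.

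We first fix the notation. Let $\mathbb X$ be a Polish space with Borel σ-field $\mathcal X$, and let $\lambda$ be a σ-finite measure on it. Write $\mathbb F$ for the set of probability densities with respect to $\lambda$, two densities being identified when they agree $\lambda$-almost everywhere. It carries the Hellinger distance
$$
H(f,g)=\Big\{\int_{\mathbb X}\big(\sqrt f-\sqrt g\,\big)^2\,\mathrm d\lambda\Big\}^{1/2}
$$
and the corresponding Borel σ-field $\mathcal F$. Since $L_2(\lambda)$ is separable, $\mathbb F$ has a countable base of balls, and these generate $\mathcal F$. Put $P_f(B)=\int_B f\,\mathrm d\lambda$, which is continuous in $f$ for each $B\in\mathcal X$. A prior $\Pi$ on $(\mathbb F,\mathcal F)$ determines the probability
$$
P(\mathrm dx_1,\mathrm dx_2,\ldots,\mathrm df)=\Pi(\mathrm df)\prod_{i\geqslant1}P_f(\mathrm dx_i) \tag{1}
$$
on $\mathbb X^\infty\times\mathbb F$. The coordinates are the data $X=(X_1,X_2,\ldots)$ and the random density $\tilde f$. The posterior $\Pi_n$ is a conditional distribution of $\tilde f$ given $\sigma_n=\sigma(X_1,\ldots,X_n)$, for instance the one given by Bayes' formula.

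The proof of Lijoi *et al.* (2004) constructs a limiting random measure $\Pi_\infty$ by a result of Grey (2001). It then shows that $\Pi_\infty$ is degenerate, using a second martingale built from square roots of posterior probabilities and Hellinger distances between predictive densities. Finally it identifies the atom by de Finetti's theorem.

A shorter route is the modern proof of Doob's theorem for identifiable models with a Polish parameter space, of which $(\mathbb F,H)$ is an example; see Ghosh and Ramamoorthi (2003, Theorem 1.3.2) and Miller (2018). There the strong law of large numbers recovers $P_{\tilde f}$ from the data, and the Lusin–Souslin theorem shows that the resulting recovery of $\tilde f$ is measurable. For densities, the second step can be replaced by the equivalence of weak and strong measurability in a separable Banach space. Berti *et al.* (2013, proof of Theorem 1) argue in this way when studying predictive densities. In both versions the sampling distribution is first obtained as a limit, and a further theorem transfers its measurability to the parameter.

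We dispense with both steps by writing down the recovery map directly:
$$
\tilde f=\text{the conditional density of }X_1\text{ given }X_2,X_3,\ldots\qquad\text{a.s.}[P]. \tag{2}
$$
The right-hand side comes from a Radon–Nikodym derivative, so it is jointly measurable from the outset. The idea behind the equality is that discarding $X_1$ leaves the joint law of data and parameter unchanged. Given the other observations, $X_1$ therefore says nothing about $\tilde f$, and so $\tilde f$ says nothing about $X_1$. But $\tilde f$ is the density of $X_1$, so the other observations must already determine it.

The first step of this reasoning, equation (4) below, is borrowed from the theory of exchangeability. It is a case of the contraction lemma of Kallenberg (2005, Lemma 1.3), used there in a proof of de Finetti's theorem following Aldous (1985). The description of the directing measure as a conditional law of one observation is also classical in that theory. Our contribution is to use these ideas in the form (2), where they settle the recovery of the parameter and its measurability together. We prove all that we use of them.

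Section 2 contains the theorem and its proof. Section 3 deduces Hellinger consistency and examines the σ-field on $\mathbb F$. Lijoi *et al.* leave this σ-field unspecified, and we show that, up to prior null sets, the conclusion cannot extend beyond the Borel sets. Section 4 is a short discussion.

## 2. Proof of the consistency theorem

Besides basic measure theory, we use Lévy's theorem (Kallenberg 2002, Theorem 7.23): for every integrable random variable $Z$, one has $\mathrm E(Z\mid\sigma_n)\to\mathrm E(Z\mid X)$ almost surely.

Let $Y=(X_2,X_3,\ldots)$ and let $\mu$ be its law. Two properties are immediate from (1):

(a) $(Y,\tilde f)$ has the same law as $(X,\tilde f)$;

(b) given $(Y,\tilde f)$, the observation $X_1$ has law $P_{\tilde f}$.

We write $\mathbb I_A$ for the indicator of $A$ and $\delta_g$ for the unit mass at $g$.

**Theorem 1** (Lijoi *et al.* 2004)**.** *For every prior $\Pi$ on $(\mathbb F,\mathcal F)$ there is a random density $\tilde g$ such that, for each $A\in\mathcal F$,*
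$$
\Pi_n(A)\to\delta_{\tilde g}(A)\quad\text{a.s.}[P].
$$
*Any two such random densities agree almost surely. Given $\tilde g$, the observations are independent with common density $\tilde g$.*

**Proof.** We take $\tilde g$ to be the conditional density of $X_1$ given $Y$, and begin by checking that it is well defined. If $N$ is a $\lambda\otimes\mu$-null set, its section $N_Y=\{x:(x,Y)\in N\}$ is almost surely $\lambda$-null, so (b) gives $P\{(X_1,Y)\in N\}=\mathrm E\,P_{\tilde f}(N_Y)=0$. Hence $(X_1,Y)$ has a density $q$ with respect to $\lambda\otimes\mu$. Since $Y$ has law $\mu$, we may assume, after a change on a $\mu$-null set, that $q(\cdot,y)\in\mathbb F$ for every $y$. Set $\tilde g=q(\cdot,Y)$. By Tonelli's theorem,
$$
P_{\tilde g}(B)=P(X_1\in B\mid Y)\quad\text{a.s.},\qquad B\in\mathcal X, \tag{3}
$$
and $H(\tilde g,f)$ is $\sigma(Y)$-measurable for each $f\in\mathbb F$. As balls generate $\mathcal F$, the random density $\tilde g$ is $\sigma(Y)$-measurable.

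Next we show that $\tilde g=\tilde f$. Fix $B\in\mathcal X$ and put
$$
W=P_{\tilde f}(B),\qquad U=\mathrm E(W\mid X),\qquad V=\mathrm E(W\mid Y).
$$
By (b), $W=P(X_1\in B\mid Y,\tilde f)$, so $V=P_{\tilde g}(B)$ by (3). By (a), $U$ and $V$ have the same law. Since $V=\mathrm E(U\mid Y)$,
$$
\mathrm E(U-V)^2=\mathrm EU^2-\mathrm EV^2=0. \tag{4}
$$
Thus $\mathrm E(W-V\mid X)=0$, and
$$
\mathrm E(W-V)^2=\mathrm E\big[(W-V)\{\mathbb I_B(X_1)-V\}\big]=0. \tag{5}
$$
Here the first equality follows by conditioning the middle term on $(Y,\tilde f)$, and the second by conditioning it on $X$. Hence $P_{\tilde f}(B)=P_{\tilde g}(B)$ almost surely. Letting $B$ run through a countable π-system generating $\mathcal X$, we get $\tilde f=\tilde g$ almost surely. In particular, by (1), the observations are conditionally independent with density $\tilde g$, given $\tilde g$.

Since $\tilde g$ is $\sigma(X)$-measurable, Lévy's theorem now yields
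$$
\Pi_n(A)=\mathrm E\{\mathbb I_A(\tilde g)\mid\sigma_n\}\to\mathbb I_A(\tilde g)=\delta_{\tilde g}(A)\quad\text{a.s.}[P].
$$
If $\tilde g'$ has the same property, then almost surely $\tilde g$ and $\tilde g'$ lie in the same members of a countable base of $\mathbb F$, and so they coincide. □

## 3. Complements

The proof of Theorem 1 is complete. The two results of this section concern its interpretation and scope.

### 3.1. Hellinger neighbourhoods and predictive densities

The null set in Theorem 1 depends on $A$, but a single null set serves for all neighbourhoods of $\tilde g$. This also gives convergence of the predictive density $f_n$, that is, the density of $\int P_f\,\Pi_n(\mathrm df)$. In Lijoi *et al.* (2004) that convergence is an intermediate step.

**Corollary 1.** *In the setting of Theorem 1, with $P$-probability one, $\Pi_n\{f:H(f,\tilde g)<\varepsilon\}\to1$ for all $\varepsilon>0$, and $H(f_n,\tilde g)\to0$.*

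**Proof.** Outside one null set, the convergence in Theorem 1 holds for every member of a countable base. Each ball around $\tilde g$ includes a member containing $\tilde g$, which proves the first assertion. Since $H$ is bounded and $H^2(f,g)\leqslant\|f-g\|_1\leqslant2H(f,g)$, it follows that
$$
H^2(f_n,\tilde g)\leqslant\|f_n-\tilde g\|_1\leqslant\int_{\mathbb F}\|f-\tilde g\|_1\,\Pi_n(\mathrm df)\leqslant2\int_{\mathbb F}H(f,\tilde g)\,\Pi_n(\mathrm df)\to0. \qquad\square
$$

### 3.2. Larger σ-fields

The argument of Lijoi *et al.* (2004) assigns probabilities to Hellinger balls, so their σ-field must contain $\mathcal F$. The next result shows that Theorem 1 covers, up to prior null sets, every set for which the conclusion is true.

**Proposition 1.** *Let $\Pi$ be a prior on a σ-field $\mathcal G\supset\mathcal F$. Define $P$ by (1), let $A\in\mathcal G$, and put $\Pi_n(A)=P(\tilde f\in A\mid\sigma_n)$. If $\Pi(A\triangle A_0)=0$ for some $A_0\in\mathcal F$, then $\Pi_n(A)\to\delta_{\tilde f}(A)$ almost surely. Otherwise $0<\lim_n\Pi_n(A)<1$ with positive probability.*

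**Proof.** For the first assertion, apply Theorem 1 to $A_0$ and the restriction of $\Pi$ to $\mathcal F$, recalling that $\tilde g=\tilde f$ almost surely.

For the second, Lévy's theorem gives $\lim_n\Pi_n(A)=P(\tilde f\in A\mid X)$. Suppose that this limit almost surely takes only the values 0 and 1, and write it as $\mathbb I_C(X)$ with $C\in\mathcal X^\infty$. Conditioning on $X$ shows that the events $\{\tilde f\in A\}$ and $\{X\in C\}$ differ by a null set. Hence $\mathbb I_A(f)=P_f^\infty(C)$ for $\Pi$-almost every $f$. The map $f\mapsto P_f^\infty(C)$ is $\mathcal F$-measurable, so $A_0=\{f:P_f^\infty(C)=1\}$ belongs to $\mathcal F$ and satisfies $\Pi(A\triangle A_0)=0$. □

The second case does occur. Let $\Pi_0$ be the law of the $N(\theta,1)$ density when $\theta$ is uniform on $[0,1]$. Let $S$ consist of those densities whose mean lies in a fixed subset of $[0,1]$ with inner Lebesgue measure 0 and outer measure 1. Then
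$$
\Pi\{(A_1\cap S)\cup(A_2\setminus S)\}=\tfrac12\Pi_0(A_1)+\tfrac12\Pi_0(A_2),\qquad A_1,A_2\in\mathcal F,
$$
defines a prior on the σ-field generated by $\mathcal F$ and $S$, and $\Pi(S\triangle A_0)=1/2$ for every $A_0\in\mathcal F$.

## 4. Discussion

Each of the earlier arguments described in Section 1 uses martingale convergence and the separability of $\mathbb F$. The present proof adds only a conditional density and the identities (4) and (5). It needs no law of large numbers, no representation theorem, no limiting random measure, and no theorem on measurable inverses or weak measurability. A reader who prefers to quote the law of large numbers can replace (4) and (5) by the remark that $W$ is the limiting frequency of $B$ in $Y$. The choice of $\tilde g$ in (2) takes care of measurability in either case.

No condition on the support of the prior is required. As in Doob's theorem, the conclusion holds almost surely under the joint law (1), and does not assert consistency at a prescribed density. The separate results of Lijoi *et al.* (2004) on supports and rates are not considered here.
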